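# Sharp convergence rates of re-scale boosting with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-scale boosting (RBoosting) multiplies the current estimator by $1-\alpha_k$ before each line search. Lin, Wang and Xu bounded its optimization error for convex losses by $O(k^{-1}\log k)$, without assuming bounded level sets, and asked how $\alpha_k$ should be chosen. We determine the worst-case error over smooth convex objectives for every nonincreasing sequence $\alpha_k$. For $\alpha_k=a/(k+u)$, the normalized error has order $k^{-a}$ if $a<1$. It is asymptotic to $(\log k)/(2k)$ if $a=1$, and to $a^2/(2(a-1)k)$ if $a>1$. The choice $a=2$ is asymptotically optimal among all nonincreasing sequences, including the constant. A single objective with four weak learners attains the worst-case order at every iteration, and objectives with a fixed number of weak learners come arbitrarily close to the constant. The same orders are sharp for the least squares, logistic and exponential losses.

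## I. Introduction

Boosting minimizes a convex risk by adding one weak learner at a time [3]. The gradient selects the weak learner and a line search fixes its coefficient. This procedure can be slow. For least squares it is matching pursuit, whose worst-case residual decays with exponent $0.182\ldots$ instead of the optimal $1/2$ [9], [10].

Lin, Wang and Xu [1] proposed RBoosting as a remedy for general convex losses. For the shrinkage degree $\alpha_k=3/(k+3)$, their Theorem 1 reads
$$Q_m(f_k)-Q_m(h)\le C(\|h\|_1^2+\log k)\,k^{-1},\tag{1}$$
where $Q_m$ is the empirical risk and $h$ is any combination of weak learners. They present the logarithm as the cost of allowing unbounded level sets, which the earlier analysis in [4] excluded. They also state that (1) extends to every sequence $\alpha_k=C_4/(C_5k+C_6)$ with positive integer parameters, and they leave the selection of $\alpha_k$ open.

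This paper determines how far (1) can be improved. There are three contributions.

First, we prove an upper bound with an explicit constant for all nonincreasing shrinkage degrees. For $\alpha_k=3/(k+3)$ it has no logarithm.

Second, we prove a matching lower bound, which is the main result. The hard objective lives in a fixed finite dimension and does not depend on the number of iterations. Together the two bounds identify the exact asymptotic constant and the best shrinkage degree.

Third, we construct data sets on which the three losses treated in [1] attain the same order. For $\alpha_k=1/(k+1)$ the logarithm is necessary, and for $\alpha_k=1/(2k+1)$ the worst-case rate is only $k^{-1/2}$.

Section II describes the algorithm and related work. Section III states the results, Sections IV–VII prove them, and Section VIII concludes.

## II. Re-scale boosting

Let $S=\{\pm g_1,\dots,\pm g_n\}$ be a symmetric set of weak learners. For $h\in\mathrm{Span}(S)$, put
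$$\|h\|_1=\min\Big\{\sum_i|a_i|:\ h=\sum_i a_ig_i\Big\}.$$
Let $Q$ be a differentiable convex function on $\mathrm{Span}(S)$, and let $Q'(f,g)$ be its derivative at $f$ in the direction $g$. The main example is the empirical risk $Q_m(f)=m^{-1}\sum_{i=1}^m\phi(f(X_i),Y_i)$. We index the algorithm as in the proofs of [1].

**Algorithm 1 (RBoosting).** Set $f_0=0$. For $k=1,2,\dots$:

1. Choose $g_k^*\in S$ maximizing $-Q'(f_{k-1},g)$.
2. Choose $\beta_k^*\in\mathbf R$ minimizing $Q((1-\alpha_k)f_{k-1}+\beta g_k^*)$.
3. Set $f_k=(1-\alpha_k)f_{k-1}+\beta_k^*g_k^*$.

We consider runs in which the minima in Step 2 exist. By convexity, $Q(f_k)\le Q(0)$ for all $k$. Since $f_0=0$, the value of $\alpha_1$ is irrelevant, and we set $\alpha_1=1$.

RBoosting descends from the relaxed greedy algorithms of [5], [6], [7]. Bounds of order $1/k$ are known for free relaxation with bounded level sets [4] and for fully corrective selection [8]. For least squares RBoosting with $\alpha_k=2/(k+u)$, such a bound appears in [2], which notes the difficulty of proving that its constant is optimal.

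On the negative side, the orthonormal example of [9] gives the order $1/k$, but it needs more than $k$ weak learners and does not distinguish between shrinkage degrees. The lower bounds of [10], [11] for other greedy algorithms use infinite dictionaries. Berná and García [12] study the failure of relaxed greedy iterations with rapidly decreasing weights and no line search. The closest finite-dimensional examples we know are those of Bolte and Pauwels [13], in which exact coordinate minimization has nonconvergent iterates. Their objectives have bounded level sets, so the function values still converge to the minimum.

Our main construction prescribes the iterates and gradients first and interpolates them afterwards. This strategy comes from performance estimation [14], [15], where Huber-type functions also occur as worst cases. The sequence $\Gamma_k$ below is familiar from upper bounds for conditional gradient methods with prescribed steps [16].

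## III. Worst-case behavior of RBoosting

We use one assumption on the objective and one on the shrinkage degrees.

**Assumption 1.** There is $L>0$ such that, for all $f\in\mathrm{Span}(S)$, $g\in S$ and $t\in\mathbf R$,
$$Q(f+tg)\le Q(f)+tQ'(f,g)+Lt^2/2.$$

If $|g|\le1$ for all $g\in S$, this holds with $L=2$ for least squares and with $L=1/4$ for the logistic loss. For the exponential loss it holds for $\log Q_m$ with $L=1$, since the second derivative along $g$ is a variance of $g$. The objectives $Q_m$ and $\log Q_m$ generate the same iterates. As $Q_m(f_k)\le1$, a positive upper bound on $\log Q_m(f_k)-\log Q_m(h)$ also bounds $Q_m(f_k)-Q_m(h)$.

**Assumption 2.** $1>\alpha_2\ge\alpha_3\ge\dots\ge0$.

Define
$$W_k=\prod_{j=2}^k(1-\alpha_j)^{-1},\qquad \Gamma_k=\frac1{W_k}\sum_{j=1}^kW_j\alpha_j^2 .$$
Thus $\Gamma_1=1$ and $\Gamma_k=(1-\alpha_k)\Gamma_{k-1}+\alpha_k^2$. Induction gives
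$$\alpha_k\le\Gamma_k\le1,\qquad(1-\alpha_k)\Gamma_{k-1}\le\Gamma_k\le\Gamma_{k-1}.\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $h\in\mathrm{Span}(S)$ and $k\ge2$,*
$$Q(f_k)-Q(h)\le\frac{L\|h\|_1^2}{2}\Big(1+\frac{8\alpha_k}{1-\alpha_k}\Big)\Gamma_k .$$

This bound needs neither bounded level sets nor the condition $\sum_ig_i^2(x)\le C_1$ imposed in [1]. The next theorem shows that its order is always sharp. Its constant is also sharp when
$$\alpha_k\to0\quad\text{and}\quad\sum_kW_k\alpha_k^2=\infty.\tag{3}$$

**Theorem 2.** *Let Assumption 2 hold, and let $S$ consist of the signed coordinate vectors of $\mathbf R^n$. In each case below there is a convex function $Q$ on $\mathbf R^n$, with $1$-Lipschitz gradient and a minimizer $h\in S$, on which Algorithm 1 has a unique run and satisfies the stated bound.*

*(i) For $n=4$: $\ Q(f_k)-Q(h)\ge\Gamma_k/100$ for all $k\ge1$.*

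*(ii) If (3) holds, $n\ge4$ and $\lambda<\frac{n-3}{2(n-2)}$: $\ Q(f_k)-Q(h)\ge\lambda\Gamma_k$ for all sufficiently large $k$.*

Let $\mathcal E_k$ be the supremum of $(Q(f_k)-Q(h))/(L\|h\|_1^2)$ over all dictionaries, all objectives satisfying Assumption 1, all runs and all $h\ne0$. Theorems 1 and 2 give $\mathcal E_k\asymp\Gamma_k$ in general, and $\mathcal E_k\sim\Gamma_k/2$ under (3).

If $\alpha_k=a/(k+u)$, then $W_k$ is asymptotic to a positive multiple of $k^a$. Condition (3) then holds exactly when $a\ge1$, and summation gives the following.

**Corollary 1.** *Let $\alpha_k=a/(k+u)$ for $k\ge2$, where $0<a<u+2$. Then*
$$\mathcal E_k\asymp k^{-a}\ \ (a<1),\qquad \mathcal E_k\sim\frac{\log k}{2k}\ \ (a=1),\qquad \mathcal E_k\sim\frac{a^2}{2(a-1)k}\ \ (a>1).$$

For the sequence $3/(k+3)$ in (1), the exact answer is $9/(4k)$. The experiments in [1] use $2/(k+u)$, and no nonincreasing sequence does better.

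**Corollary 2.** *Under Assumption 2, $\liminf_k k\mathcal E_k\ge2$. For $\alpha_k=2/(k+u)$ with $u>0$, we have $k\mathcal E_k\to2$.*

*Proof.* Minimizing over $\alpha_k$ gives $\Gamma_k\ge\Gamma_{k-1}-\Gamma_{k-1}^2/4$. Hence $\Gamma_k\ge G_k$, where $G_1=1$ and $G_k=G_{k-1}-G_{k-1}^2/4$. Since $1/G_k-1/G_{k-1}=1/(4-G_{k-1})\to1/4$, we get $\liminf k\Gamma_k\ge4$. This proves the first claim under (3).

If $\alpha_k\not\to0$, then $k\Gamma_k\to\infty$ by (2). If the series in (3) converges, the increments $\sqrt{W_k}-\sqrt{W_{k-1}}\le\alpha_k\sqrt{W_k}$ are square summable. Then $W_k=o(k)$, and $k\Gamma_k\ge k/W_k\to\infty$. In both cases Theorem 2(i) gives $k\mathcal E_k\to\infty$. The second claim follows from Corollary 1. ∎

These results also give the exact cost of unbounded level sets. On a fixed objective with bounded level sets, every $a>0$ yields the rate $O(1/k)$, as we check at the end of Section IV. Dropping boundedness therefore costs a factor $k^{1-a}$ for $a<1$, a factor $\log k$ for $a=1$, and nothing in order for $a>1$.

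The objective in Theorem 2 is not constructed as a sample average. The next two theorems give lower bounds for empirical risks, with data that depend on a horizon $K$. The first covers the least squares, logistic and exponential losses.

**Theorem 3.** *Let $\phi(t,y)=\ell(yt)$ for $y=\pm1$, where $\ell\ge0$ is $C^2$, $\ell''>0$ and $\ell'(0)<0$. Let Assumption 2 hold, with all $\alpha_k>0$. There are $c=c(\ell,\alpha_2)>0$ and $v_*=v_*(\ell)$ with the following property. For every $K\ge2$ there are a sample of size $O(K)$, weak learners with $|g_i|\le1$ and $\sum_ig_i^2\le2$, and $h$ with $\|h\|_1\le v_*$, such that*
$$Q_m(f_k)-Q_m(h)\ge c\,\Gamma_k\qquad(2\le k\le K).$$
*On the same data, boosting without re-scaling has risk at most $Q_m(h)$ from its first step on.*

Thus (1) does not extend to $C_4<C_5$ with a constant that is uniform over the dictionaries allowed in [1]. The proof in [1] also uses a positive lower bound on $Q_m''(f,g)$, although its stated assumption only requires nonnegativity. Our examples have no such bound uniformly in $K$, and we make no claim about constants that may depend on one.

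The sharp constant is also attained by empirical risks.

**Theorem 4.** *Let $\phi(t,y)=\frac12(1-yt)_+^2$, let $\alpha_k=a/(k+u)$ for $k\ge2$ with $1\le a<u+2$, and let $\lambda<1/2$. For every sufficiently large $K$ there are a sample, a dictionary with $m^{-1}\sum_ig(X_i)^2\le1$ for all $g\in S$ (so that $L=1$), and $h\in S$, such that $Q_m(f_K)-Q_m(h)\ge\lambda\Gamma_K$.*

In Theorems 3 and 4 the first $K$ iterates are unique, so none of our lower bounds relies on tie-breaking.

## IV. Proof of Theorem 1

Write $D(f,z)=Q(f)-Q(z)-Q'(z,f-z)\ge0$. We need a standard consequence of smoothness.

**Lemma 1.** *For every $g\in S$, $\ D(f,z)\ge(Q'(f,g)-Q'(z,g))^2/(2L)$.*

*Proof.* Assumption 1 gives
$$0\le D(f+tg,z)\le D(f,z)+t\,(Q'(f,g)-Q'(z,g))+Lt^2/2 .$$
Minimize over $t$. ∎

*Proof of Theorem 1.* Put $R=\|h\|_1$, $\Delta_k=Q(f_k)-Q(h)$, and
$$r_k=\max_{g\in S}|Q'(f_k,g)|,\qquad\delta_k=\max_{g\in S}|Q'(f_k,g)-Q'(f_{k-1},g)| .$$
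The line search gives $Q'(f_k,g_k^*)=0$. Hence $r_{k-1}\le\delta_k$ and $r_k\le2\delta_k$. It also gives the identity
$$\Delta_k=(1-\alpha_k)\big(\Delta_{k-1}-D(f_{k-1},f_k)\big)-\alpha_kQ'(f_k,h)-\alpha_kD(h,f_k).$$
By Lemma 1,
$$\Delta_k\le(1-\alpha_k)\Big(\Delta_{k-1}-\frac{\delta_k^2}{2L}\Big)+\alpha_kRr_k.\tag{4}$$

Let $\Phi_k=\Delta_k-r_k^2/(2L)$. Then $\Delta_k\le(1-\alpha_k)\Phi_{k-1}+\alpha_kRr_k$, and so
$$\Phi_k\le(1-\alpha_k)\Phi_{k-1}+LR^2\alpha_k^2/2 .$$
As $\alpha_1=1$, we obtain $\Phi_k\le LR^2\Gamma_k/2$ and
$$\Delta_k\le\tfrac12LR^2(\Gamma_k-\alpha_k^2)+\alpha_kRr_k\qquad(k\ge1).$$
Insert this bound for $\Delta_{k-1}$ into (4), use $r_{k-1}\le\delta_k$ and $r_k\le2\delta_k$, and maximize over $\delta_k$. The result is
$$\Delta_k\le\frac{LR^2}2\Big((1-\alpha_k)\Gamma_{k-1}+4\alpha_k\alpha_{k-1}+\frac{4\alpha_k^2}{1-\alpha_k}\Big).$$
By (2), $\alpha_k\le\Gamma_k$ and $\alpha_{k-1}\le\Gamma_{k-1}\le\Gamma_k/(1-\alpha_k)$. The theorem follows. ∎

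We now check the claim about bounded level sets. Suppose that $\|f\|_1\le B$ whenever $Q(f)\le Q(0)$, that $h$ is a minimizer, and that $\alpha_k=O(1/k)$. Convexity gives $\Delta_{k-1}\le(B+R)r_{k-1}\le(B+R)\delta_k$. Using half of the negative term in (4) to absorb $2\alpha_kR\delta_k$, we find constants $c,C,C'>0$ with
$$\Delta_k\le\Delta_{k-1}-c\Delta_{k-1}^2+Ck^{-2}\le(1-2/k)\Delta_{k-1}+C'k^{-2}.$$
Hence $\Delta_k=O(1/k)$.

## V. Proof of Theorem 2

The proof of Theorem 1 shows what a hard objective must do. The direction $h$ must always be nearly the steepest one, and each step must change the gradient almost only along the selected weak learner. We arrange this with $n-1$ coordinates that are selected in cyclic order, while $h$ is never selected. The iterates grow geometrically, which leaves enough room to fit all the prescribed gradients to one convex function.

### A. Gradient sizes and function values

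Let $d=n-1\ge3$. Call the coordinate vectors $h,e_1,\dots,e_d$, and read the index of $e_k$ modulo $d$. Fix $0<\varepsilon\le1/4$, put $\mu=1-\varepsilon$, and define
$$\xi_k=\mu h+\sum_{i=1}^{d-2}\omega_ie_{k+i},\qquad\omega_i=\frac{d-1-i}{d-2}.$$
The vector $\xi_k$ is orthogonal to $e_k$ and $e_{k-1}$. The numbers $U=\|\xi_k\|^2$ and $V=\langle\xi_k,\xi_{k-1}\rangle$ do not depend on $k$, and
$$V\ge\mu^2>\varepsilon,\qquad U-V=\tfrac12\|\xi_k-\xi_{k-1}\|^2=\frac{d-1}{2(d-2)}.$$

Set $\rho_0=\mu/(2U)$ and $\rho_1=\mu/(4U)$. Since $W_k\le(1-\alpha_2)^{1-k}$, we can choose $\tau\in(0,1)$ with
$$\tau^2\le\rho_1/4,\qquad\sum_{k\ge2}W_k\tau^{2k}\le\mu^2/(8U^2).$$
For $k\ge2$ put
$$\kappa_k=U-(1-\alpha_k)(V-\varepsilon),\qquad\bar\rho_k=\min\Big\{\frac{\rho_1}4,\frac{\mu\alpha_k}{2\kappa_k}\Big\},\qquad\rho_k=\bar\rho_k+\tau^k .$$
Then $1/2\le\kappa_k\le U$. The ratio $\alpha_k/\kappa_k$ is nonincreasing, so $(\rho_k)_{k\ge0}$ is strictly decreasing. Also $\rho_2\le\rho_1/2$.

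For $k=0,1$ put $T_k=\mu\rho_k-U\rho_k^2$, so that $T_0=\mu\rho_1$ and $T_1=\frac34\mu\rho_1$. For $k\ge2$ put
$$T_k=(1-\alpha_k)T_{k-1}+\mu\alpha_k\rho_k-\kappa_k\rho_k^2.\tag{5}$$

**Lemma 2.** *For $k\ge1$, $\ \frac{\mu^2}{32U}\Gamma_k\le T_k\le\frac12\Gamma_k$. Under (3),*
$$\liminf_k \frac{T_k}{\Gamma_k}\ge\frac{\mu^2}{4(U-V+\varepsilon)} .$$

*Proof.* The function $\rho\mapsto\mu\alpha_k\rho-\kappa_k\rho^2$ is at most $\alpha_k^2/2$. Together with $T_1\le1/2$, this gives the upper bound.

At $\bar\rho_k$ the same function has nonnegative derivative and value at least $\mu\alpha_k\bar\rho_k/2$. Its value at $\rho_k$ is therefore at least $\mu\alpha_k\bar\rho_k/2-U\tau^{2k}$. Multiplying (5) by $W_k$ and summing gives
$$W_kT_k\ge\frac{\mu^2}{16U}+\frac\mu2\sum_{j=2}^kW_j\alpha_j\bar\rho_j .$$
The first lower bound follows from $\bar\rho_j\ge\mu\alpha_j/(16U)$. Under (3), eventually $\bar\rho_j=\mu\alpha_j/(2\kappa_j)$, and $\kappa_j\to U-V+\varepsilon$. Divergence of $\sum W_j\alpha_j^2$ then gives the second. ∎

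### B. The trajectory

Let $\gamma>0$ be small. In this section $c$ and $C$ denote positive constants that may depend on $d,\varepsilon,\tau,\alpha_2$, but not on $\gamma$ or on any index.

We shall choose numbers $\gamma_k$ and $b_k$. They determine the gradients
$$q_k=\rho_k(\gamma_ke_{k-1}-\xi_k)\qquad(k\ge0)$$
and the points $x_k$, as follows. We set $x_0=0$, and obtain $x_k$ from $(1-\alpha_k)x_{k-1}$ by replacing its $e_k$-coordinate with $b_k$. Put $y_k=x_k-h-q_k$.

Take $\gamma_0=\gamma_1=0$ and $\gamma_2=\dots=\gamma_{d+1}=\gamma$. For $k=2,3,\dots$, define $b_{k-1}$, $\eta_k$ and $\gamma_{k+d}$ in turn by
$$\gamma_kb_{k-1}=\langle\xi_k,x_{k-1}\rangle+\frac{T_k-\mu\rho_k+\|q_k\|^2}{(1-\alpha_k)\rho_k},\tag{6}$$
$$\eta_k=\frac{\gamma T_k}{b_{k-1}},\qquad\gamma_{k+d}=\gamma_k+\eta_k\nu_k,\qquad\text{where }\ \nu_k=\frac1{\rho_{k+d}}-\frac1{\rho_k}>0.\tag{7}$$
The right side of (6) does not involve $b_{k-1}$, because $\xi_k\perp e_{k-1}$.

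**Lemma 3.** *Let $\gamma$ be small enough, and put $b_0=1$. Then $\gamma\le\gamma_k\le2\gamma$ for $k\ge2$, and*
$$c/\gamma\le b_k/b_{k-1}\le C/\gamma\qquad(k\ge1).\tag{8}$$
*Moreover,*
$$\langle q_k,y_k\rangle=T_k\quad(k\ge0),\qquad\langle q_k,y_{k-1}\rangle<T_{k-1}\quad(k\ge2).\tag{9}$$

*Proof.* We prove the first two claims by induction along the recursion. For $k=2$, the first term on the right of (6) vanishes. Since $\|q_2\|^2\ge\kappa_2\rho_2^2$, the numerator of the second term is at least
$$(1-\alpha_2)(T_1-\mu\rho_2)\ge(1-\alpha_2)\mu\rho_1/4 .$$
Hence $c\le\gamma b_1\le C$.

For $k\ge3$, the induction hypothesis and (7) give
$$0\le\gamma_k-\gamma\le\gamma\sum_{i\ge2}(\gamma/c)^{i-1}\tau^{-i-d}\le\gamma .$$
The first term in (6) lies between $\omega_{d-2}(1-\alpha_2)b_{k-2}$ and $d\,b_{k-2}$. The second has absolute value at most $C\tau^{-k}$. Since $b_{k-2}\ge(c/\gamma)^{k-2}$, this is at most half of the first term once $\gamma$ is small, uniformly in $k\ge3$. Thus
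$$\frac{\omega_{d-2}(1-\alpha_2)}{4\gamma}\le\frac{b_{k-1}}{b_{k-2}}\le\frac{3d}{2\gamma},$$
which closes the induction.

For $k=0,1$, the equality in (9) holds because $\langle q_k,x_k\rangle=0$ and $\langle q_k,h\rangle=-\mu\rho_k$. For $k\ge2$, the relation $q_k\perp e_k$ gives
$$\langle q_k,x_k\rangle=(1-\alpha_k)\langle q_k,x_{k-1}\rangle=(1-\alpha_k)\rho_k\big(\gamma_kb_{k-1}-\langle\xi_k,x_{k-1}\rangle\big),$$
so the equality in (9) is exactly (6). The same relation yields
$$(1-\alpha_k)\langle q_k,y_{k-1}\rangle=T_k-\mu\alpha_k\rho_k+\|q_k\|^2-(1-\alpha_k)\langle q_k,q_{k-1}\rangle .$$
Here $\|q_k\|^2\le\rho_k^2(U+4\gamma^2)$, and
$$\langle q_k,q_{k-1}\rangle=\rho_k\rho_{k-1}(V-\gamma_{k-1}\omega_{d-2})\ge\rho_k^2(V-2\gamma).$$
By (5),
$$(1-\alpha_k)\big(\langle q_k,y_{k-1}\rangle-T_{k-1}\big)\le\rho_k^2\big(4\gamma^2-(1-\alpha_k)(\varepsilon-2\gamma)\big),$$
which is negative for small $\gamma$. ∎

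The next lemma shows that every prescribed gradient is compatible with every other point of the trajectory.

**Lemma 4.** *Let $\gamma$ be small enough. For each $j\ge0$ there is $\delta_j>0$ such that*
$$\langle q_j,y_k\rangle\le T_k-\delta_j\|y_k\|\qquad\text{for all }k\ge0,\ k\ne j .$$

*Proof.* We have $\|y_k\|\le Cb_k$. So it suffices to show that $T_k-\langle q_j,y_k\rangle$ is positive for $k\ne j$, and that, for fixed $j$ and $\gamma$, it exceeds a positive multiple of $b_k$ for all large $k$. All congruences below are modulo $d$.

*Case 1: $k=0$ and $j\ge1$.* Here $y_0=\rho_0\xi_0-h$ and $\langle q_j,\xi_0\rangle\le\rho_j(2\gamma-\mu^2)<0$. Hence $\langle q_j,y_0\rangle<\mu\rho_j\le T_0$.

*Case 2: $j\in\{0,1\}$ and $k>j$.* Here $q_j=-\rho_j\xi_j$. All coordinates of $x_k$ are nonnegative, and its $e_{j+1}$-coordinate is at least $(1-\alpha_2)^db_i$, where $i=\max\{1,k-d\}$. By (8),
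$$\langle q_j,y_k\rangle\le\rho_j\big(C-(1-\alpha_2)^db_i\big)\le-c\gamma^d\rho_jb_k .$$

*Case 3: $k\ge1$ and $j\not\equiv k,k+1$.* Here $\langle\xi_j,e_k\rangle\ge\omega_{d-2}$, and $b_k$ is the largest coordinate of $x_k$. Hence
$$\langle q_j,y_k\rangle\le\rho_j(2\gamma b_k-\omega_{d-2}b_k+C)\le-c\rho_jb_k .$$

*Case 4: $k=1$, $j>1$ and $j\equiv1$.* Since $y_1\perp e_0$, we have $\langle q_j,y_1\rangle=(\rho_j/\rho_1)T_1<T_1$.

*Case 5: all remaining pairs.* Now $j\ge2$, $k\ge1$, and $j\equiv l$ for some $l\in\{k,k+1\}$ with $l\ge2$. If $j=l$, then $j=k+1$ and (9) applies. Suppose that $j\ne l$, and put
$$A=\langle e_{l-1},y_k\rangle,\qquad\theta=T_k/A .$$
We have $A=b_k$ if $l=k+1$, and $A=(1-\alpha_k)b_{k-1}-\rho_k\gamma_k$ if $l=k$. In both cases $cb_{l-1}\le A\le b_{l-1}$.

By Lemma 2 and (2), consecutive values of $T_i$ are comparable. Together with (8), this gives
$$\eta_{i+1}\le C\gamma\eta_i,\qquad c\eta_l/\gamma\le\theta\le C\eta_l/\gamma .$$
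Since $d\ge3$, for small $\gamma$ we obtain
$$\eta_i\le\theta/2\quad(i\ge l),\qquad\theta\le\eta_i/2\quad(2\le i\le l-d).\tag{10}$$

Now $q_j/\rho_j=q_l/\rho_l+(\gamma_j-\gamma_l)e_{l-1}$, and $\langle q_l,y_k\rangle\le T_k$ by (9). Therefore
$$\frac{\langle q_j,y_k\rangle-T_k}{\rho_jA}\le\gamma_j-\gamma_l-\theta\Big(\frac1{\rho_j}-\frac1{\rho_l}\Big).$$
By (7), the right side equals
$$\sum_{i=l,l+d,\dots,j-d}(\eta_i-\theta)\nu_i\quad\text{if }j>l,\qquad\sum_{i=j,j+d,\dots,l-d}(\theta-\eta_i)\nu_i\quad\text{if }j<l .$$
Every term is negative by (10). When $l>j$, the sum is at most $-\eta_j\nu_j/2$, and $A\ge c\gamma b_k$. This gives the required bound for large $k$. ∎

### C. The objective

*Proof of Theorem 2.* Define
$$\mathcal K=\{q\in\mathbf R^n:\langle q,y_k\rangle\le T_k\ \text{for all }k\ge0\},$$
$$Q(x)=\max_{q\in\mathcal K}\Big\{\langle q,x-h\rangle-\tfrac12\|q\|^2\Big\}.$$
The set $\mathcal K$ is closed and convex, and it contains $0$. The unique maximizer is the Euclidean projection of $x-h$ onto $\mathcal K$, and it equals $\nabla Q(x)$. Thus $Q$ is convex, its gradient is $1$-Lipschitz, and $Q\ge0=Q(h)$.

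By (9) and Lemma 4, $q_k\in\mathcal K$ and $\langle x_k-h-q_k,q-q_k\rangle\le0$ for all $q\in\mathcal K$. Hence
$$\nabla Q(x_k)=q_k,\qquad Q(x_k)=T_k+\tfrac12\|q_k\|^2\ge T_k .$$

We show by induction that $f_k=x_k$ is the only possible run. The $e_k$-coordinate of $-q_{k-1}$ is $\rho_{k-1}$, and all its other coordinates are strictly smaller in absolute value. So Step 1 selects $e_k$. Since $q_k\perp e_k$, the point $x_k$ minimizes $Q$ on the line $(1-\alpha_k)x_{k-1}+\mathbf Re_k$.

Suppose that $x_k+te_k$ is also a minimizer. Then $q_k$ attains the maximum defining $Q(x_k+te_k)$, so $y_k+te_k$ is normal to $\mathcal K$ at $q_k$. By Lemma 4, $\mathcal K$ coincides near $q_k$ with the half-space $\langle q,y_k\rangle\le T_k$. Hence $y_k+te_k=sy_k$ for some $s\ge0$. Taking the inner product with $q_k$ gives $s=1$, because $T_k>0$. Thus $t=0$.

For (i), take $d=3$ and $\varepsilon=1/4$. Then $U=25/16$ and $\mu^2/(32U)=9/800>1/100$, so Lemma 2 gives the claim. For (ii), the asymptotic lower bound in Lemma 2 tends to $\frac{d-2}{2(d-1)}=\frac{n-3}{2(n-2)}$ as $\varepsilon\to0$. ∎

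## VI. Proof of Theorem 3

This construction uses the fact that RBoosting selects a weak learner before re-scaling and computes its coefficient afterwards. At every second step, the line search repairs part of the shrinkage at one input and creates an error of order $\alpha_k^2$ at another. Only later shrinkage reduces that error.

*The sample.* We may assume that $K$ is even. Let $N=K/2+1$, and take distinct inputs $A,B,Z_2,Z_4,\dots,Z_{K+2}$. The sample consists of $2N$ copies of $(A,1)$, $N$ copies of $(A,-1)$, $N$ copies of $(B,-1)$, and one copy each of $(Z_j,1)$ and $(Z_j,-1)$. Writing $v=f(A)$, $s=f(B)$ and $z_j=f(Z_j)$, we have
$$6Q_m(f)=\psi(v)+\chi(s)+\sum_j\zeta(z_j),$$
where
$$\psi(v)=2\ell(v)+\ell(-v),\qquad\chi(s)=\ell(-s),\qquad\zeta(z)=(\ell(z)+\ell(-z))/N .$$
All three functions have positive second derivatives. The function $\psi$ is coercive and $\psi'(0)<0$, so it has a unique minimizer $v_*>0$. Also $\chi'(0)>0$ and $\zeta'(0)=0$.

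*A reference trajectory.* Put $\bar v_k=v_*$ for odd $k$ and $\bar v_k=(1-\alpha_k/2)v_*$ for even $k$. Put $\bar s_1=0$ and $\bar s_k=(1-\alpha_k)\bar s_{k-1}+t_k$. Here $t_k=0$ for odd $k$, while for even $k$ it is the unique positive solution of
$$t_k\,\chi'\big((1-\alpha_k)\bar s_{k-1}+t_k\big)=-\tfrac12\alpha_kv_*\psi'(\bar v_k).\tag{11}$$

The right side of (11) is comparable to $\alpha_k^2$, with constants depending only on $\ell$. Since $\chi'\ge\chi'(0)$ on $[0,\infty)$, we get $t_k\le C\alpha_k^2$ and $\bar s_k\le C\Gamma_k\le C$. Then (11) gives $t_k\ge c\alpha_k^2$ for even $k$.

For even $j$ we have $W_{j+1}\alpha_{j+1}^2\le W_j\alpha_j^2/(1-\alpha_2)$. Also $W_1\alpha_1^2\le\alpha_2^{-2}\,W_2\alpha_2^2$. Thus the even terms carry a fixed fraction of the sum defining $\Gamma_k$, and
$$\bar s_k\ge c(\ell,\alpha_2)\,\Gamma_k\qquad(k\ge2).\tag{12}$$

*The dictionary.* Let $\varepsilon,\sigma>0$ be small. For even $j$ with $2\le j\le K$, put $\varepsilon_j=\varepsilon^{K+1-j}$ and
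$$p_j=\frac{\alpha_jv_*}{2t_j}\mathbf 1_A+\mathbf 1_B+\varepsilon_j(\mathbf 1_{Z_j}+\mathbf 1_{Z_{j+2}}).$$
The weak learners are $g_1=\mathbf 1_A$, $g_2=\sigma(1+\varepsilon_2^2)p_2$, and $g_j=\sigma p_j$ for $j=4,6,\dots,K$. Let $h=v_*g_1$.

Let $f_k$ be the iterates obtained by using the directions $g_1,g_2,g_1,g_4,g_1,g_6,\dots$ in this order. They do not depend on $\sigma$. Every direction is nonzero at $A$, so each line search has a unique, nondegenerate minimizer. Hence the iterates depend continuously on $\varepsilon\ge0$. At $\varepsilon=0$, equation (11) shows that they follow the reference trajectory, with coefficient $t_k$ on $p_k$.

*The order is greedy.* Let $k<K$ be odd. Then $f_k(A)=v_*$ exactly, so $Q_m'(f_k,g_1)=0$ and
$$6Q_m'(f_k,p_j)=\chi'(f_k(B))+\varepsilon_j\big(\zeta'(z_j)+\zeta'(z_{j+2})\big),\tag{13}$$
where $z_i=f_k(Z_i)$. The first term does not depend on $j$ and has a positive limit as $\varepsilon\to0$.

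For $k=1$ all $z_i$ vanish, and the factor $1+\varepsilon_2^2$ makes $g_2$ the unique choice up to sign. For $k\ge3$, as $\varepsilon\to0$,
$$z_i=O(\varepsilon_{k-1})\ \ (i<k),\qquad z_{k+1}\sim(1-\alpha_k)t_{k-1}\varepsilon_{k-1},\qquad z_i=0\ \ (i>k+1).$$
The second term of (13) is therefore $O(\varepsilon_{k-1}^2)$ for $j<k$, and zero for $j>k+1$. For $j=k+1$ it is positive and of exact order $\varepsilon_{k-1}\varepsilon_{k+1}$. The extra factor in $g_2$ contributes only $O(\varepsilon_{k-1}^2)$. So $g_{k+1}$ is the unique choice up to sign when $\varepsilon$ is small.

Fix such an $\varepsilon$, small enough also that $f_k(B)\ge\bar s_k/2$ for $2\le k\le K$, and that $f_k(A)\ne v_*$ for even $k$. For even $k$, including $k=0$, we then have $Q_m'(f_k,g_1)\ne0$, while the derivatives along all other weak learners are $O(\sigma)$. So $g_1$ is selected when $\sigma$ is small. Small $\sigma$ also gives $|g_i|\le1$ and $\sum_ig_i^2\le2$.

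*Conclusion.* The function $h$ minimizes the $\psi$ and $\zeta$ terms, so
$$6\big(Q_m(f_k)-Q_m(h)\big)\ge\chi'(0)f_k(B)\ge\chi'(0)\bar s_k/2 .$$
Now apply (12). Boosting without re-scaling has the same first iterate $f_1=h$, and its risk never increases. ∎

## VII. Proof of Theorem 4

We reuse the gradient profile of Section V, with a new sample point in place of each cyclic coordinate. Choose $\mu\in(0,1)$ and an integer $N\ge1$ such that
$$\lambda':=\mu-\frac{N+1}{2N}>\lambda .$$
Put $\omega_i=(1-(i-1)/N)_+$ for $i\ge1$, and $\rho_k=a/(k+k_0)$. The number $k_0$ will be large and independent of $K$.

*The sample.* Let $m$ be a large multiple of $6$, with $w:=m^{-1/2}\le1/K$. The pairs $(A,1)$, $(A,-1)$ and $(B,-1)$ occur with frequencies $1/3$, $1/6$ and $1/3$. Each pair $(Z_j,1)$, $2\le j\le K+N$, occurs once. All functions below vanish at the remaining sample points.

Write $v=f(A)$, $s=f(B)$ and $z_j=w(1-f(Z_j))$. For $|v|,|s|<1$,
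$$Q_m(f)=\tfrac14\big(v-\tfrac13\big)^2+\tfrac16(1+s)^2+\tfrac12\sum_j(z_j)_+^2+\text{const}.$$
Let $h(A)=1/3$, $h(B)=h(Z_2)=0$, and $h(Z_j)=1$ for $j\ge3$.

*The trajectory.* Put $f_1=h$. Denote the coordinates of $f_k$ by $v_k,s_k,z_{j,k}$. For $2\le k\le K$ and a large $M>W_K$, prescribe
$$v_k=\tfrac13-6\mu\rho_k,\qquad z_{j,k}=\rho_k\omega_{j-k}\ \ (j>k),\qquad f_k(Z_j)=M/W_k\ \ (j\le k).$$
Let $p_k=f_k-(1-\alpha_k)f_{k-1}$. We choose $s_k$ so that $Q_m'(f_k,p_k)=0$. This equation reads
$$\tfrac13(1+s_k)\big(s_k-(1-\alpha_k)s_{k-1}\big)=E_k,\tag{14}$$
where
$$E_k=3\mu\rho_k\big(v_k-(1-\alpha_k)v_{k-1}\big)+\sum_{j>k}z_{j,k}\big(\alpha_kw-z_{j,k}+(1-\alpha_k)z_{j,k-1}\big).$$

We have $|E_k|\le C\rho_k/k$, with $C$ independent of $k_0\ge1$ and $K$. Fix $k_0$ so large that $\sum_k|E_k|\le1/12$, $v_k>0$ and $p_k(A)>0$ for all $k\ge2$. The intermediate value theorem then solves (14) successively, with
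$$|s_k-(1-\alpha_k)s_{k-1}|\le6|E_k|,\qquad|s_k|\le1/2 .$$
In particular, $s_k=O(\Gamma_k)$.

Since $\sum_i\omega_i(\omega_i-\omega_{i+1})=(N+1)/(2N)$ and $\rho_k=\alpha_k+O(k^{-2})$, we also have $E_k=\lambda'\alpha_k^2+O(k^{-3})$, uniformly for $k\le K$. Condition (3) holds and $\Gamma_k\to0$, so
$$\frac{s_K}3=\frac1{W_K}\sum_{k=2}^K\frac{W_kE_k}{1+s_k}=(\lambda'+o(1))\Gamma_K .$$
Thus $Q_m(f_K)-Q_m(h)\ge s_K/3-w^2/2\ge\lambda\Gamma_K$ for large $K$.

*The dictionary.* Let $g_1=h$, which has empirical $L_2$ norm at most one. For $2\le j\le K$, let $g_j$ be $p_j$ divided by its empirical $L_2$ norm. The only value of $p_j$ that depends on $M$ is $p_j(Z_j)$, so $g_j\to\mathbf 1_{Z_j}/w$ as $M\to\infty$. The gradients at the points $f_k$ do not depend on $M$. Hence
$$-Q_m'(f_k,g_j)\to(z_{j,k})_+\quad(j\ge2).$$

Take $K$ so large that $w<1/18$ and $\mu+Nw<1$. There are three cases.

- At $f_0=0$, all these limits equal $w$, whereas $-Q_m'(0,h)\ge1/18$.
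- At $f_1$, the only nonzero limit is the one for $j=2$, and $Q_m'(f_1,h)=0$.
- At $f_k$ with $2\le k<K$, the limit is $\rho_k$ for $j=k+1$ and at most $(1-1/N)\rho_k$ otherwise. Also $|Q_m'(f_k,h)|\le(\mu+Nw)\rho_k<\rho_k$.

So for large $M$, Step 1 selects $g_1,\dots,g_K$ in this order. Each $f_k$ is a stationary point of its line search. It is the unique minimizer, because $g_k(A)\ne0$ and the loss at $A$ is strictly convex near $v_k$. ∎

## VIII. Conclusion and further discussions

For nonincreasing shrinkage degrees, the worst-case optimization error of RBoosting has order $L\|h\|_1^2\Gamma_k$, and under (3) its leading constant is $1/2$. The bound (1) can therefore be improved to $(9/4+o(1))L\|h\|_1^2/k$, and no further. Changing the shrinkage degrees can lower $9/4$ to $2$, and no further. We close with two remarks on the scope of these results.

**Remark 1.** The constant is sharp over smooth convex objectives, and already over squared hinge risks with normalized weak learners. For the least squares, logistic and exponential losses separately, Theorem 3 gives only the order. It also uses weak learners of very different sizes, as [1] permits. A single loss with a more restricted dictionary may have a better worst-case rate.

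**Remark 2.** Corollary 2 answers the selection question of [1] for worst-case optimization error and nonincreasing sequences fixed in advance. It does not cover shrinkage degrees chosen from the data, and it does not identify the best offset $u$ for prediction from a finite sample.
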